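\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Null}{\mathbb{P}}
\newcommand{\Alt}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\Vert\,#2)}
\newcommand{\TV}[2]{\operatorname{TV}(#1,#2)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Optimal Rate for Differentially Private\\
Hypothesis Testing with E-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
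Privacy limits the evidence that an e-value can carry. Jacobsen, Gonzalez, Brown,
Fawaz and Ramdas showed that, when $\Null^n$ is tested against $\Alt^n$ under
$\eps$-differential privacy, the best e-power per observation tends to
$\inf_{Q'}\{\KL{Q'}{\Null}+\eps\TV{Q'}{\Alt}\}$. We give a short, elementary proof
of this theorem, valid on any measurable space and with explicit bounds at every
sample size. The main step is that any private e-variable, divided by a product of
clipped likelihood ratios, has mean at most one under the alternative. For one
observation this is a comparison of signs, and Fubini's theorem extends it to $n$
observations. Summing the same inequality over time proves their lower bound on
stopping times, and removes the assumption that the stopping time is bounded.
\end{abstract}

\section{Introduction}

In simple hypothesis testing, an analyst sees $X=(X_1,\dots,X_n)$ drawn i.i.d.\ from
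a null $\Null$ or an alternative $\Alt$. One way to report the outcome is by a number
that measures the evidence against the null~\cite{RW}.

\begin{definition}
An \emph{e-variable} for $\Null$ is a random variable $E\ge0$ with $\E^\Null[E]\le1$.
Its \emph{e-power} against $\Alt$ is $\E^\Alt[\log E]$.
\end{definition}

When the observations describe individuals, the report should also protect
them~\cite{DMNS}.

\begin{definition}
A randomized mechanism $\M$ on $\cX^n$ is \emph{$\eps$-differentially private}
($\eps$-DP) if $\Pr[\M(x)\in S]\le e^\eps\Pr[\M(x')\in S]$ for every measurable set
$S$ and all $x,x'$ that differ in one entry.
\end{definition}

Csillag and Mesquita~\cite{CM} made e-values private by means of biased
multiplicative noise. Jacobsen, Gonzalez, Brown, Fawaz and Ramdas~\cite{JGBFR} then
found the best possible e-power per observation. It is
\begin{equation}\label{eq:mu}
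  \mu=\inf_{Q'}\bigl\{\KL{Q'}{\Null}+\eps\TV{Q'}{\Alt}\bigr\},
\end{equation}
where $Q'$ ranges over all distributions on $\cX$. This quantity had appeared for
Bernoulli distributions in the work of Azize et al.~\cite{AWHOIB} on private bandits.
Jourdan and Azize~\cite{JA} proved a general upper bound of the same form on the
divergence between the output laws of a private mechanism.

The upper bounds of~\cite{JA} and~\cite{JGBFR} both couple the data to a second
dataset drawn from $Q'$. In~\cite{JGBFR}, one coupling is built under each hypothesis,
and the two are compared by data processing, the chain rule, joint convexity and
group privacy. The minimizer in~\eqref{eq:mu} is then found by weak compactness on a
Polish space and a Lagrange multiplier. The sequential bound needs a further
argument, with a potential function on an enlarged filtration.

We avoid these steps by comparing the private output directly with a clipped
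likelihood ratio $L$. Our contributions are:
\begin{itemize}
\item A comparison inequality (Lemma~\ref{lem:compare}): for any nonnegative function
  $W$ of an $\eps$-DP output,
  \[
    \E^\Alt\Bigl[\frac{W}{L(X_1)\cdots L(X_n)}\Bigr]\le\E^\Null[W].
  \]
  Its proof uses no coupling and no property of the KL divergence.
\item A complete proof of the main theorem of~\cite{JGBFR}, their Theorem~2.1, for all
  $\Null$, $\Alt$ and $\eps>0$ (Theorem~\ref{thm:main}). The proof also identifies the
  minimizer and gives an optimal mechanism with an explicit error term.
\item A proof in a few lines of their sequential hardness results, extended from
  bounded stopping times to those of finite mean (Theorem~\ref{thm:seq} and
  Corollary~\ref{cor:tests}).
\end{itemize}
Their batching algorithm for e-processes is a separate result, which we do not
revisit.

Several ingredients are borrowed. The statistic $L$ and the minimizer $\widetilde Q$
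are those of~\cite{JGBFR}, and our mechanism is a single batch of their Algorithm~1
with an explicit choice of exponent. Clipped likelihood ratios go back to
Huber~\cite{Huber}. Canonne et al.~\cite{CKMSU} showed that noisy versions give private
tests with optimal sample complexity up to constants, and Saha and Ramdas~\cite{SR}
showed that clipping is log-optimal among e-variables confined to a given interval.
Our comparison inequality is modeled on the num\'eraire property of Larsson, Ramdas and
Ruf~\cite{LRR}. Its proof combines a sign argument in the style of Neyman and Pearson
with the familiar device of replacing one coordinate at a time. To our knowledge, the
inequality and its use here are new.

\subsection*{Preliminaries and Notation}

Throughout, $\cX$ is a measurable space, $\eps>0$, and $\Null,\Alt$ are arbitrary
distributions on $\cX$. Let $p,q$ be their densities with respect to
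$\nu=\Null+\Alt$. A mechanism is a Markov kernel, and $\M(\Null^n)$ is the law of
$\M(X)$ when $X\sim\Null^n$. The expectations $\E^\Null$ and $\E^\Alt$ cover both the
i.i.d.\ data and the randomness of the mechanism. An \emph{$\eps$-DP e-variable} is an
e-variable of the form $\M(X)$ with $\M$ $\eps$-DP. Any measurable function of an
$\eps$-DP output is again $\eps$-DP.

We write $\TV{Q'}{\Alt}=\sup_S|Q'(S)-\Alt(S)|$, which is the mass of the positive part
of $\Alt-Q'$. The KL divergence is nonnegative, vanishes only for equal distributions,
and is infinite when absolute continuity fails. We mostly use Jensen's inequality in
the following form: if $W\ge0$ and $\E[W]\le1$, then $\E[\log W]\in[-\infty,0]$.

\section{Batch Setting}

\subsection{Characterizing the Optimal E-power}

Let $\mathfrak R_{n,\eps}$ be the supremum of $\frac1n\E^\Alt[\log E]$ over all
$\eps$-DP e-variables $E$ for $\Null$ based on $n$ observations. As in~\cite{JGBFR},
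the optimality of likelihood ratios turns this into a divergence.

\begin{proposition}\label{prop:kl}
For every $n\ge1$, we have
$n\mathfrak R_{n,\eps}=\sup_{\M\ \eps\text{-DP}}\KL{\M(\Alt^n)}{\M(\Null^n)}$.
\end{proposition}

\begin{proof}
Let $\M$ be $\eps$-DP and $Y=\M(X)$. Any two datasets differ in at most $n$ entries,
so the density $\ell=d\M(\Alt^n)/d\M(\Null^n)$ exists and can be taken in
$[e^{-n\eps},e^{n\eps}]$. Then $\ell(Y)$ is an $\eps$-DP e-variable with e-power
$\KL{\M(\Alt^n)}{\M(\Null^n)}$. Conversely, if $Y$ is itself an e-variable, then
$\E^\Alt[Y/\ell(Y)]=\E^\Null[Y]\le1$. By Jensen's inequality, its e-power is at most
that of $\ell(Y)$.
\end{proof}

Here is the main theorem. Note that $0\le\mu\le\eps$, since $Q'=\Null$ is allowed
in~\eqref{eq:mu}.

\begin{theorem}\label{thm:main}
For all $\Null,\Alt$, all $\eps>0$ and all $n\ge1$,
\[
  n\mu-\log(1+n\mu)-1\;\le\;n\mathfrak R_{n,\eps}\;\le\;n\mu .
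\]
Consequently,
\[
  \lim_{n\to\infty}\mathfrak R_{n,\eps}
  =\lim_{n\to\infty}\sup_{\M\ \eps\text{-DP}}\frac{\KL{\M(\Alt^n)}{\M(\Null^n)}}{n}
  =\inf_{Q'}\bigl\{\KL{Q'}{\Null}+\eps\TV{Q'}{\Alt}\bigr\}.
\]
\end{theorem}

We construct $L$ in Section~\ref{sec:construct}, prove the upper bound in
Section~\ref{sec:upper}, and prove the lower bound in Section~\ref{sec:lower}.

\subsection{Constructing the Intermediate Distribution}\label{sec:construct}

Read $q/p$ as $+\infty$ where $p=0$. For $c>0$, clip this ratio to the interval
$[c,e^\eps c]$:
\[
  L(x)=\min\bigl\{e^\eps c,\ \max\{c,\ q(x)/p(x)\}\bigr\}.
\]
The mean $\E^\Null[L]$ is continuous in $c$ and lies between $c$ and $e^\eps c$. By the
intermediate value theorem it equals $1$ for some $c\in[e^{-\eps},1]$. Fix such a $c$.
Then $|\log L|\le\eps$, and $\tilde q=Lp$ is the density of a distribution
$\widetilde Q$. The densities $q$ and $\tilde q$ differ only where clipping occurs:
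\begin{equation}\label{eq:sign}
  L=e^\eps c\ \text{ where } q>\tilde q,
  \qquad\qquad
  L=c\ \text{ where } q<\tilde q .
\end{equation}

\begin{proposition}\label{prop:mu}
We have $\mu=\E^\Alt[\log L]$, and $\widetilde Q$ is the unique minimizer
in~\eqref{eq:mu}.
\end{proposition}

\begin{proof}
Let $Q'$ be any distribution. Since $\log(L/c)$ takes values in $[0,\eps]$,
\[
  \eps\TV{Q'}{\Alt}\;\ge\;\int\log(L/c)\,d(\Alt-Q')
  \;=\;\E^\Alt[\log L]-\E^{Q'}[\log L].
\]
By~\eqref{eq:sign}, equality holds for $Q'=\widetilde Q$. Since
$d\widetilde Q/d\Null=L$ and $\log L$ is bounded,
\[
  \KL{Q'}{\Null}=\KL{Q'}{\widetilde Q}+\E^{Q'}[\log L],
\]
both sides being infinite if $Q'\not\ll\Null$. Adding the two displays gives
\[
  \KL{Q'}{\Null}+\eps\TV{Q'}{\Alt}\;\ge\;\E^\Alt[\log L]+\KL{Q'}{\widetilde Q},
\]
with equality for $Q'=\widetilde Q$. The last term is positive for every other $Q'$.
\end{proof}

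This is an explicit case of the duality between restricted variational formulas and
infimal convolutions studied by Dupuis and Mao~\cite{DM}. We do not need their general
theory.

From now on, put $L_n=L(X_1)\cdots L(X_n)$. Then $\E^\Null[L_n]=1$ and
$\E^\Alt[\log L_n]=n\mu$.

\subsection{Bounding the Optimal Rate}\label{sec:upper}

When one observation changes, the probability of an output event changes by a factor
of at most $e^\eps$. This is also the ratio of the two clipping levels, so division
by $L$ offsets the change.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\M$ be an $\eps$-DP mechanism on $\cX^n$ and $Y=\M(X)$. For every measurable
$g\ge0$,
\[
  \E^\Alt\bigl[g(Y)/L_n\bigr]\le\E^\Null[g(Y)].
\]
\end{lemma}

\begin{proof}
By linearity and monotone convergence, we may take $g=\ind_S$. With
$h(x)=\Pr[\M(x)\in S]$, the claim reads
\begin{equation}\label{eq:product}
  \int h(x)\prod_{i=1}^n\frac{q(x_i)}{L(x_i)}\,d\nu^n(x)
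  \;\le\;\int h(x)\prod_{i=1}^n p(x_i)\,d\nu^n(x).
\end{equation}

First let $n=1$, and set $m=\inf h$. Privacy gives $m\le h\le e^\eps m$.
By~\eqref{eq:sign}, we have $h/L\le m/c$ where $q>\tilde q$, and $h/L\ge m/c$ where
$q<\tilde q$. Therefore
\[
  \int h\Bigl(\frac qL-p\Bigr)d\nu
  =\int\frac hL\,(q-\tilde q)\,d\nu
  \;\le\;\frac mc\int(q-\tilde q)\,d\nu=0 .
\]

For general $n$, fix all coordinates except $x_i$. What remains is an $\eps$-DP
mechanism on one observation. By the case $n=1$ and Fubini's theorem, replacing the
factor $q(x_i)/L(x_i)$ by $p(x_i)$ cannot decrease the integral, since the other
factors are nonnegative and do not involve $x_i$. Doing this for $i=1,\dots,n$ in turn
proves~\eqref{eq:product}.
\end{proof}

\begin{corollary}\label{cor:upper}
Every $\eps$-DP e-variable $E$ for $\Null$ satisfies $\E^\Alt[\log E]\le n\mu$.
\end{corollary}

\begin{proof}
The lemma gives $\E^\Alt[E/L_n]\le\E^\Null[E]\le1$. By Jensen's inequality,
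$\E^\Alt[\log E]\le\E^\Alt[\log L_n]=n\mu$.
\end{proof}

\subsection{Matching the Optimal Rate}\label{sec:lower}

It remains to make $L_n$ private. We add Laplace noise to its logarithm, and then
exponentiate with a power slightly below one so that the mean stays finite.

\begin{proposition}\label{prop:lower}
Let $Z$ be independent of $X$ with density $\frac12e^{-|z|}$, and let
$\theta=n\mu/(1+n\mu)$. Then
\[
  E=(1-\theta^2)\exp\bigl(\theta(\log L_n+Z)\bigr)
\]
is an $\eps$-DP e-variable for $\Null$, and
$\E^\Alt[\log E]\ge n\mu-\log(1+n\mu)-1$.
\end{proposition}

\begin{proof}
Changing one observation moves $\log L_n$ by at most $\eps$. It therefore changes the
density $\frac12e^{-|y-\log L_n|}$ of $\log L_n+Z$ by a factor of at most $e^\eps$, so
$E$ is $\eps$-DP. Since $0\le\theta<1$, we have $\E[e^{\theta Z}]=1/(1-\theta^2)$, and
concavity gives
\[
  \E^\Null[E]=\E^\Null[L_n^\theta]\le\bigl(\E^\Null[L_n]\bigr)^\theta=1 .
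\]
Finally, $\E^\Alt[\log E]=\theta n\mu+\log(1-\theta^2)$. Here
$\theta n\mu=n\mu-\theta\ge n\mu-1$, and $1-\theta^2\ge1-\theta=1/(1+n\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two bounds on $n\mathfrak R_{n,\eps}$ are Proposition~\ref{prop:lower} and
Corollary~\ref{cor:upper}. Divide by $n$, let $n\to\infty$, and apply
Proposition~\ref{prop:kl}.
\end{proof}

\section{Sequential Setting}

Now the observations $X_1,X_2,\dots$ arrive one at a time, and a mechanism releases
outputs $O_1,O_2,\dots$. For each $t$, we assume that the conditional law of $O_{1:t}$
given all the data is that of an $\eps$-DP mechanism applied to $X_{1:t}$. This holds
whenever the whole output stream is $\eps$-DP and does not depend on future data,
which is the model of~\cite{JGBFR}. As there, stopping times refer to the output
filtration $\cF_t=\sigma(O_{1:t})$. They take values in $\{1,2,\dots,\infty\}$.

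\begin{definition}
An \emph{$\eps$-DP e-process} for $\Null$ is a nonnegative $(\cF_t)$-adapted process
that, under $\Null$, is bounded above by a nonnegative supermartingale with initial
mean at most one.
\end{definition}

By optional stopping for nonnegative supermartingales, such a process $(E_t)$
satisfies
\begin{equation}\label{eq:valid}
  \E^\Null\bigl[E_N\ind\{N<\infty\}\bigr]\le1
\end{equation}
at every stopping time $N$. This is the only property of e-processes that we use.

\subsection{Lower Bound on Expected Stopping Times}

\begin{theorem}\label{thm:seq}
Let $N$ be a stopping time with $\E^\Alt[N]<\infty$. Let $(E_t)$ be an $\eps$-DP
e-process, or any nonnegative $(\cF_t)$-adapted process that
satisfies~\eqref{eq:valid} for this $N$. Then
\[
  \E^\Alt[\log E_N]\le\mu\,\E^\Alt[N].
\]
\end{theorem}

\begin{proof}
For each $t$, the variable $E_t\ind\{N=t\}$ is a nonnegative function of $O_{1:t}$.
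Apply Lemma~\ref{lem:compare} to it and sum over $t$:
\[
  \E^\Alt\Bigl[\frac{E_N}{L_N}\Bigr]
  =\sum_{t\ge1}\E^\Alt\Bigl[\frac{E_t\ind\{N=t\}}{L_t}\Bigr]
  \le\sum_{t\ge1}\E^\Null\bigl[E_t\ind\{N=t\}\bigr]\le1 .
\]
The event $\{N\ge t\}$ is determined by $O_{1:t-1}$, so it is independent of $X_t$.
Since $|\log L|\le\eps$ and $\E^\Alt[N]<\infty$, the variable $\log L_N$ is integrable
and satisfies Wald's identity:
\[
  \E^\Alt[\log L_N]=\sum_{t\ge1}\E^\Alt\bigl[\ind\{N\ge t\}\log L(X_t)\bigr]
  =\mu\,\E^\Alt[N].
\]
Jensen's inequality applied to $E_N/L_N$ completes the proof.
\end{proof}

The bound passes to all private sequential tests. Such a test stops at a time $N$ and
rejects on an event $D\subseteq\{N<\infty\}$, where $D\cap\{N=t\}\in\cF_t$ for every
$t$.

\begin{corollary}\label{cor:tests}
Suppose that an $\eps$-DP sequential test has level $\alpha=\Null(D)\in(0,1)$, power
$1-\beta=\Alt(D)$, and $\E^\Alt[N]<\infty$. Then, with $0\log0=0$,
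\[
  \mu\,\E^\Alt[N]\;\ge\;(1-\beta)\log\frac{1-\beta}{\alpha}
  +\beta\log\frac{\beta}{1-\alpha}.
\]
\end{corollary}

\begin{proof}
Let $E_t=(1-\beta)/\alpha$ on $D\cap\{N=t\}$, and $E_t=\beta/(1-\alpha)$ elsewhere. The
left side of~\eqref{eq:valid} is at most $(1-\beta)+\beta=1$, and $\E^\Alt[\log E_N]$
is the right side of the claim. Apply Theorem~\ref{thm:seq}.
\end{proof}

For bounded $N$, these two statements are Theorem~3.1 and Proposition~3.1
of~\cite{JGBFR}.

\section{Conclusion}

The batch and sequential limits on private e-values both follow from
Lemma~\ref{lem:compare}, and adding Laplace noise to $\log L_n$ attains the batch
rate. The lemma also controls more than the mean of $\log E$. By Markov's inequality,
every $\eps$-DP e-variable satisfies $\Alt(E\ge KL_n)\le1/K$ for all $K\ge1$, so it can
rarely be much larger than the product of clipped likelihood ratios on the same data.
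The proof relies on the purely multiplicative bound $h\le e^\eps\inf h$, and we make no
claim about approximate differential privacy.

\end{document}
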